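\documentclass[reqno,letterpaper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{On the $\ell_0$ Isoperimetric Coefficient and Waists of Measures\\ that are Spectrally Independent under All Fields}
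\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ have a positive density with bounded pair interactions with respect to a product measure on $n$ coordinates, and suppose that $\mu$ is $\lambda$-spectrally independent under all external fields. We prove that its $\ell_0$ isoperimetric coefficient is $\Omega(n^{-\lambda/2})$, and that this exponent is optimal for every $\lambda\ge1$. The bound is the square root of the one given by the local-to-global theorem. Our proof is topological and works in every codimension. Over finite alphabets it gives an $\ell_0$ waist inequality of order $n^{-k\lambda/2}$ for maps to $\R^k$, which is sharp for the discrete cube. Although spectral independence alone does not imply the product bound $\Omega(n^{-1/2})$, we show that it does for totally connected, marginally bounded spin systems of bounded degree.
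\end{abstract}

\section{Introduction}

The Gibbs sampler draws from a distribution $\mu$ on a product space $\Omega=\Omega_1\times\cdots\times\Omega_n$ by repeatedly resampling one random coordinate given the others. For the uniform measure on a convex body it is called Coordinate Hit-and-Run, and for spin systems it is called Glauber dynamics. Since a step changes a single coordinate, the geometry behind its convergence is that of the distance $\ell_0(x,y):=\#\{i:x_i\ne y_i\}$. Laddha and Vempala \cite{LV} reduced the conductance of the chain to an isoperimetric problem for this distance, which also underlies the analysis in \cite{NRS}.

\begin{definition}
Sets $S_1,S_2\subseteq\Omega$ are axis-disjoint if $\ell_0(x,y)\ge2$ for all $x\in S_1$ and $y\in S_2$. We write $S_3:=\Omega\setminus(S_1\cup S_2)$. The $\ell_0$ isoperimetric coefficient of $\mu$ is
\[
\psi_\mu:=\inf\frac{\mu(S_3)}{\min\{\mu(S_1),\mu(S_2)\}},
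\]
where the infimum is over measurable axis-disjoint sets of positive measure. We write $\psi_K$ when $\mu$ is uniform on $K\subseteq\R^n$.
\end{definition}

For independent coordinates the problem was settled by Fernandez \cite{F23}, who combined a shaking argument with a theorem of Harper \cite{Harper}:
\begin{quote}
An axis-aligned cube $\cube$ has $\psi_\cube=\Theta(n^{-1/2})$. Moreover $\psi_K\le q\cdot\psi_\cube$ for every measurable $K$ of finite positive volume, where $q$ is an absolute constant.
\end{quote}
He asked for lower bounds beyond the cube, and whether methods of geometric analysis could be of use. For convex bodies, later work bounds the coefficient \cite{F26} and the spectral gap \cite{KV} in terms of the shape of the body. Among dependent discrete measures, the order $n^{-1/2}$ is known for slices of the cube \cite{CEK}. Zegarlinski \cite{Zeg} proved an isoperimetric inequality for Gibbs measures under strong mixing. Recently Chen, Chen and Zhang \cite{CCZ} extended the isoperimetric inequality of Talagrand \cite{Tal} to marginally bounded measures satisfying a Dobrushin-type condition.

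A much weaker way to limit dependence, and now a standard one in the study of the Gibbs sampler, is the spectral independence of Anari, Liu and Oveis Gharan \cite{ALO}. It involves neither convexity nor an interaction graph.

\begin{definition}\label{def:class}
A probability measure $\nu$ on $\Omega$ is $\lambda$-spectrally independent, where $\lambda\ge1$, if all bounded measurable functions $g_1,\dots,g_n$ satisfy
\[
\Var_\nu\Big(\sum_i g_i(x_i)\Big)\le\lambda\sum_i\Var_\nu\big(g_i(x_i)\big).
\]
Given a product probability measure $\pi$ and a $\pi$-integrable $V:\Omega\to(0,\infty)$, let $\pi^V$ be the probability measure proportional to $V\,d\pi$. The class $\cM_n(\lambda,\beta)$ consists of the measures $\pi^V$ for which:
\begin{enumerate}
\item[(A)] $\rho^V$ is $\lambda$-spectrally independent for every finitely supported product probability measure $\rho$;
\item[(B)] $V(x)V(y)\le e^{\beta}V(x')V(y')$ whenever $\ell_0(x,y)=2$ and $x',y'$ are obtained from $x,y$ by exchanging one of the two coordinates on which they differ.
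\end{enumerate}
\end{definition}

Product measures have $\lambda=1$ and $\beta=0$. Over finite alphabets, (A) is spectral independence under all external fields, also known as fractional log-concavity \cite{AASV,AJKPV}. Condition (B) bounds the interaction of each pair of coordinates, but not the total interaction at a coordinate. Some such condition is needed, since two almost identical bits satisfy (A) with $\lambda=2$ and have an arbitrarily small coefficient. The local-to-global theorem \cite{AL,ALO} gives the following:
\begin{quote}
Over finite alphabets, the Gibbs sampler for $\mu\in\cM_n(\lambda,\beta)$ has spectral gap at least $c(\lambda,\beta)n^{-\lambda}$. Consequently $\psi_\mu=\Omega(n^{-\lambda})$.
\end{quote}
For the cube this is $1/n$, whereas the truth is its square root. Our main result is that the square root can be taken for every $\lambda$, and that no better exponent is possible.

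\begin{theorem}\label{thm:main}
Every $\mu\in\cM_n(\lambda,\beta)$ satisfies $\psi_\mu\ge c\,n^{-\lambda/2}$, where $c>0$ depends only on $\lambda$ and $\beta$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For all $\lambda>1$ and $\beta,\eps>0$ there is a constant $C$ such that, for every $n\ge2$, some $\mu\in\cM_n(\lambda,\beta)$ on $\{0,1\}^n$ satisfies $\psi_\mu\le Cn^{-\lambda/2+\eps}$. All one-coordinate conditional probabilities of $\mu$ may be taken in $[1/3,2/3]$.
\end{theorem}

A dimension-free version of Talagrand's inequality would give $\psi_\mu=\Omega(n^{-1/2})$ for these measures. Thus Theorem \ref{thm:sharp} also shows that spectral independence cannot replace the Dobrushin condition in that inequality. As a corollary of Theorem \ref{thm:main} we get a conductance bound which exceeds the order $n^{-\lambda}$ as soon as $\lambda>2$.

\begin{corollary}\label{cor:cond}
Over finite alphabets, the Gibbs sampler for $\mu\in\cM_n(\lambda,\beta)$ has conductance at least $c(\lambda,\beta)\,n^{-1-\lambda/2}$.
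\end{corollary}

Shaking does not preserve a dependent measure, so our proof of Theorem \ref{thm:main} takes another route. We regard a finite $\Omega$ as the vertex set of the polytope $P$ of all lists of marginals, which is a product of simplices. To $S_3$ we attach a function on $P$ that measures how unlikely $S_3$ is when the marginals are prescribed. If $\mu(S_3)$ is small, then some path from $S_1$ to $S_2$ through $P$ keeps this function very negative. After adding a concave correction of size $\frac\lambda2\log n+O(1)$, the Hessian has two negative eigenvalues on every face of dimension at least two. So there is no mountain pass, and the path slides onto the edges of $P$ while avoiding $S_3$. This is impossible.

With $k+1$ negative eigenvalues the same argument moves $k$-dimensional families. This gives an $\ell_0$ counterpart of Gromov's waist and overlap theorems \cite{Gro03,Gro10}, in which a fiber is measured by the vertices next to it. Let $P^{(k)}$ be the union of the faces of $P$ of dimension at most $k$.

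\begin{theorem}\label{thm:waist}
Let $\Omega$ be finite, $\mu\in\cM_n(\lambda,\beta)$ and $k\ge1$. For every continuous $f:P^{(k)}\to\R^k$ there is $t\in\R^k$ such that
\[
\mu\{x: x\text{ is a vertex of a face of dimension at most $k$ that meets }f^{-1}(t)\}\ \ge\ c(k,\lambda,\beta)\,n^{-k\lambda/2}.
\]
\end{theorem}

For example, extend an arbitrary $f:\{0,1\}^n\to\R^k$ multilinearly to $P=[0,1]^n$. Then a single point $t$ lies in the convex hull of $\{f(y):\ell_0(x,y)\le k\}$ for a $c_kn^{-k/2}$ fraction of all $x$. The order is attained when $f$ lists the sums over $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. To our knowledge, for $k\ge2$ this is new even for the uniform measure.

Several ingredients have precedents. Deducing connectivity from the index of a Hessian is the idea of Andreotti and Frankel \cite{AF}, and we avoid saddle points as in \cite{LSJR}. Our function on $P$ is the logarithm of a capacity in the sense of Gurvits \cite{Gur}. In Euclidean space, the heat-flow map of Kim and Milman \cite{KM} turns covariance bounds for all tilts into isoperimetry, with the same factor $1/2$ in the exponent.

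The measures in Theorem \ref{thm:sharp} involve all coordinates in one interaction. Our next result shows that the loss disappears when interactions are local. A spin system on a graph $\Gamma$ with vertex set $[n]$ is a probability measure proportional to $\prod_i\phi_i(x_i)\prod_{ij\in\Gamma}\phi_{ij}(x_i,x_j)$, with finite alphabets and nonnegative factors. A pinning is a conditioning on feasible values of some of the coordinates.

\begin{theorem}\label{thm:spin}
Let $\mu$ be a spin system on a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that every pinning of $\mu$ is $\lambda$-spectrally independent, has all its nonzero one-coordinate marginal probabilities at least $b>0$, and has a support that is connected under one-coordinate changes. Then $\psi_\mu\ge c(\lambda,b,\Delta)\,n^{-1/2}$.
\end{theorem}

By \cite{ALO}, this covers the hard-core model on bounded degree graphs at every fixed fugacity below the tree uniqueness threshold. Finally, we observe that the constant $q$ of \cite{F23} can be taken to be $1$.

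\begin{proposition}\label{prop:cube}
Every probability measure $\mu$ on $\R^n$ with a density satisfies $\psi_\mu\le\psi_\cube$.
\end{proposition}

Section \ref{sec:prelim} fixes notation and states the outside results that we use. Section \ref{sec:ub} contains the two upper bounds. Section \ref{sec:lb} proves Theorems \ref{thm:main} and \ref{thm:waist}, and Section \ref{sec:spin} proves Theorem \ref{thm:spin}. One technical lemma and Corollary \ref{cor:cond} are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

All spaces $\Omega_i$ are standard Borel. We write $\Ent(\nu)$ for Shannon entropy, $\KL$ for relative entropy, and $\preceq$ for the semidefinite order. In this section $\Omega$ is finite.

\begin{definition}
The marginal polytope $P\subseteq\bigoplus_i\R^{\Omega_i}$ is the set of lists $q=(q_1,\dots,q_n)$ in which $q_i$ is a probability vector on $\Omega_i$. We identify $x\in\Omega$ with the vertex $(\delta_{x_1},\dots,\delta_{x_n})$, so that the mean of a measure on $\Omega$ is its list of marginals.
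\end{definition}

A face $F$ of $P$ has vertex set $\prod_i\Omega_i'$ with $\Omega_i'\subseteq\Omega_i$, and has dimension $\sum_i(|\Omega_i'|-1)$. In particular two vertices span an edge exactly when their $\ell_0$ distance is $1$. We write $F^\circ$ for the relative interior of $F$. The linear space parallel to $F$ is an orthogonal sum $L=\bigoplus_iL_i$ with $L_i\subseteq\R^{\Omega_i}$. Hessians on $F^\circ$, and covariances of measures on the vertices of $F$, are regarded as operators on $L$.

\begin{definition}
For $g:\Omega\to(0,\infty)$ and $q\in P$ let
\[
\cE_g(q):=\max\{\Ent(\nu)+\bE_\nu\log g~:~\nu\text{ has marginals }q\}.
\]
\end{definition}

\begin{lemma}\label{lem:exp}
The function $\cE_g(q)$ is jointly continuous in $g$ and $q$. For $q\in F^\circ$ it is real analytic in $(g,q)$, and the maximizer is the unique measure with marginals $q$ that is proportional to $g(x)e^{\langle h,x\rangle}\mathbf 1_{x\in F}$ for some $h$. The Hessian of $\cE_g$ at $q$ is minus the inverse of the covariance of this measure.
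\end{lemma}

\begin{proof}
For $h\in L$ let $\Lambda(h):=\log\sum_{x\in F\cap\Omega}g(x)e^{\langle h,x\rangle}$, and let $\nu_h$ be the corresponding probability measure. The map sending $h$ to the mean of $\nu_h$ is a bijection from $L$ onto $F^\circ$ \cite[Section 3]{WJ}. Its derivative is the covariance of $\nu_h$, which is positive definite on $L$, so its inverse is analytic in $(g,q)$. If $\nu$ and $\nu_h$ both have mean $q$, then $\nu$ is supported on $F$ and
\begin{equation}\label{eq:KL}
\Ent(\nu)+\bE_\nu\log g=\Lambda(h)-\langle h,q\rangle-\KL(\nu\,\|\,\nu_h).
\end{equation}
Hence $\nu_h$ is the maximizer and $\nabla\cE_g(q)=-h$, which gives the Hessian. For continuity on $P$, note that a measure with marginals $q$ can be turned into one with marginals $q'$ by altering coordinate $i$ with probability $\|q_i-q_i'\|_1/2$. The objective is uniformly continuous in $\nu$ and Lipschitz in $\log g$.
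\end{proof}

We use two facts from dynamics.
\begin{enumerate}
\item[(D1)] A forward gradient trajectory of a real analytic function that remains in a compact subset of the domain converges to a critical point \cite{Loj}.
\item[(D2)] Suppose that a smooth vector field on $\R^m$ vanishes at $z$, and that its linearization at $z$ has $j$ eigenvalues with positive real part, counted with multiplicity. Then $z$ has an open neighborhood $U$ such that all points whose forward orbits stay in $U$ lie in one $C^1$ submanifold of dimension $m-j$. This is the center-stable manifold theorem \cite[Theorem III.7]{Shub} for the time-one map.
\end{enumerate}

\section{Upper bounds on $\psi_\mu$}\label{sec:ub}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
Let $S_1,S_2\subseteq[0,1)^n$ be axis-disjoint and let $T_m(x):=mx\bmod1$. Since $T_m$ acts on each coordinate separately, $T_m^{-1}S_1$ and $T_m^{-1}S_2$ are axis-disjoint. Also $\mu(T_m^{-1}S)\to\vol(S)$ as $m\to\infty$ for every measurable $S\subseteq[0,1)^n$. For a continuous compactly supported density this follows by summing over cubes of side $1/m$, and in general it follows by approximation in $L^1$. So every ratio attained in the cube is a limit of ratios attained by $\mu$.
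\end{proof}

For Theorem \ref{thm:sharp} we thin out the middle of the discrete cube by a constant factor at every scale. Given $\eta>0$ and $R\ge1$, define on $\{0,1\}^n$
\[
Z(x):=\sum_ix_i-\lfloor n/2\rfloor,\qquad v(s):=(R^2+s^2)^{\eta/2},\qquad V(x):=v(Z(x)).
\]

\begin{lemma}\label{lem:example}
For all $\eta,\delta>0$ there is $R_0$ such that, for all $R\ge R_0$ and all $n$, the function $V$ satisfies \textup{(A)} with $\lambda=1+\eta+\delta$.
\end{lemma}

We prove this lemma in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We may assume that $\eta:=\lambda-1-2\eps$ is positive. Let $\pi$ be uniform and $\mu:=\pi^V$. Changing one coordinate changes $\log V$ by at most $\eta/(2R)$. So for a large $R$ that does not depend on $n$, the conditional probabilities lie in $[1/3,2/3]$, condition (B) holds, and Lemma \ref{lem:example} gives (A). The sets $S_1:=\{Z<0\}$ and $S_2:=\{Z>0\}$ are axis-disjoint. By the central limit theorem $\bE_\pi[V\mathbf 1_{S_j}]=\Omega(n^{\eta/2})$ for $j=1,2$, while $\bE_\pi[V\mathbf 1_{S_3}]=O(R^\eta n^{-1/2})$. Therefore $\psi_\mu=O(n^{-(1+\eta)/2})=O(n^{-\lambda/2+\eps})$.
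\end{proof}

\section{Lower bound on $\psi_\mu$}\label{sec:lb}

\subsection{Proof Strategy}

We first reduce Theorem \ref{thm:main} to finite alphabets. Let $\mu=\pi^V$. Draw $m$ independent samples from each factor of $\pi$, and let $\pi_m$ be the product of the $n$ empirical measures. For bounded $g$, the random variable $\int g\,d\pi_m$ has mean $\int g\,d\pi$ and variance at most $n\|g\|_\infty^2/m$. By truncation, $\int g\,d\pi_m\to\int g\,d\pi$ in probability for every integrable $g$. Hence $\pi_m^V(S_j)\to\mu(S_j)$ in probability for $j=1,2,3$. Conditions (A) and (B) and axis-disjointness all pass to the support of $\pi_m$. So it suffices to treat finite alphabets, with a constant that does not depend on their sizes.

For the rest of this section $\Omega$ is finite and $\mu\in\cM_n(\lambda,\beta)$ is positive on $\Omega$. Let $\mu_q$ be the maximizer in the definition of $\cE_\mu(q)$. By Lemma \ref{lem:exp}, the measures $\mu_q$ are exactly the measures $\rho^V$ with $\rho$ a product measure. In particular they are all $\lambda$-spectrally independent.

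The proof rests on three lemmas. In the first two, $w:\Omega\to(0,\infty)$ is arbitrary. It will later be close to the indicator of $S_3$.

\begin{lemma}\label{lem:bounds}
If $q\in F^\circ$, then $\min_{x\in F\cap\Omega}\log w(x)\le\cE_{w\mu}(q)-\cE_\mu(q)\le\log\bE_{\mu_q}w$.
\end{lemma}

\begin{proof}
By \eqref{eq:KL}, the middle term is the maximum of $\bE_\nu\log w-\KL(\nu\,\|\,\mu_q)$ over all $\nu$ with marginals $q$. Taking $\nu=\mu_q$ gives the lower bound, and Jensen's inequality gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:index}
For every $k\ge1$ there is a continuous $\Theta:P\to\R$, analytic on each $F^\circ$, with
\[
0\le\Theta\le\frac{k\lambda}{2}\log n+C(k,\lambda,\beta)
\]
and with the following property. For every $w$ and every face $F$ of dimension greater than $k$, the Hessian of
\[
G_w:=\cE_{w\mu}-\cE_\mu+\Theta
\]
has at least $k+1$ negative eigenvalues at each point of $F^\circ$.
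\end{lemma}

\begin{lemma}\label{lem:push}
Let $G:\R^k\times P\to\R$ be continuous. Suppose that for each face $F$ of dimension greater than $k$, the function $G(t,q)$ is smooth on $\R^k\times F^\circ$, is analytic in $q$ there, and has a Hessian in $q$ with at least $k+1$ negative eigenvalues. Let $T\subseteq\R^k$ be a closed cube, and let $\gamma:T\to P$ be continuous with $G(t,\gamma(t))<0$ on $T$. Then there is a continuous $\gamma':T\to P^{(k)}$ with $G(t,\gamma'(t))<0$ on $T$, and with $\gamma'(t)=\gamma(t)$ whenever $\gamma(t)\in P^{(k)}$.
\end{lemma}

Put $\kappa:=\exp(-\max\Theta)$, so that $\kappa\ge c(k,\lambda,\beta)n^{-k\lambda/2}$. By Lemma \ref{lem:bounds},
\begin{align}
G_w(q)<0&\quad\text{if }\bE_{\mu_q}w<\kappa,\label{eq:neg}\\
G_w(q)>0&\quad\text{if $w>1$ at every vertex of some face containing $q$.}\label{eq:pos}
\end{align}
We now deduce the main theorem from the lemmas.

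\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k=1$. We show that $\psi_\mu\ge\kappa$. Otherwise there are axis-disjoint sets $S_1,S_2$ and $\delta>0$ such that $w:=\mathbf 1_{S_3}+\delta$ satisfies $\bE_\mu w<\kappa\min\{\mu(S_1),\mu(S_2)\}$. Consider the martingale $w_j:=\bE_\mu[w\mid x_1,\dots,x_j]$ for $0\le j\le n$. By Doob's inequality,
\[
\mu\{\max_jw_j\ge\kappa\}\le\frac{\bE_\mu w}{\kappa}<\min\{\mu(S_1),\mu(S_2)\}.
\]
So there are points $x\in S_1$ and $y\in S_2$ at which $w_j<\kappa$ for all $j$.

For $j\in[n]$ and $s\in[0,1]$, the measure
\[
(1-s)\,\mu(\,\cdot\mid x_1,\dots,x_{j-1})+s\,\mu(\,\cdot\mid x_1,\dots,x_j)
\]
is $\mu$ times a product of nonnegative functions of one coordinate. It therefore equals $\mu_q$, where $q$ is its mean, and it gives $w$ an expectation less than $\kappa$. These points $q$ trace a polygonal path from the mean of $\mu$ to the vertex $x$. Joining it to the corresponding path for $y$ and using \eqref{eq:neg}, we obtain a path from $x$ to $y$ in $P$ on which $G_w<0$.

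Apply Lemma \ref{lem:push} with $G(t,q):=G_w(q)$. It yields a path from $x$ to $y$ in the graph $P^{(1)}$ on which $G_w<0$. By \eqref{eq:pos}, this path visits no vertex of $S_3$. Hence some edge joins $S_1$ to $S_2$, which contradicts axis-disjointness.
\end{proof}

\subsection{Proof of Lemma \ref{lem:index}: Counting negative eigenvalues}

The Hessian of $\cE_{w\mu}-\cE_\mu$ involves two covariance operators. We know almost nothing about the one that depends on $w$. However, the two measures have the same marginals, so the operators have the same diagonal blocks. This turns out to be enough.

\begin{lemma}\label{lem:trace}
Let $B,C,D,M$ be positive definite operators on $L=\bigoplus_iL_i$. Suppose that $D$ and $M$ are block diagonal, that $B$ and $C$ have the same diagonal blocks as $D$, and that $C\preceq\lambda D$ and $M\preceq\eps D^{-1}$. If
\[
(1-\eps\lambda)\tr(DM)>k\lambda,
\]
then $C^{-1}-B^{-1}-M$ has at least $k+1$ negative eigenvalues.
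\end{lemma}

\begin{proof}
The hypothesis forces $\eps\lambda<1$, and $C^{-1}-M\succeq(\lambda^{-1}-\eps)D^{-1}$. So $A:=(C^{-1}-M)^{-1}$ is positive definite and
\[
C+CMC\ \preceq\ A\ \preceq\ \frac{\lambda}{1-\eps\lambda}D.
\]
Here the first inequality is $I+X\preceq(I-X)^{-1}$ for $X=C^{1/2}MC^{1/2}$. Let $J:=D^{-1/2}(B-A)D^{-1/2}$. Since $B$ is positive definite, every eigenvalue of $J$ is at least $-\lambda/(1-\eps\lambda)$. Since $\tr(D^{-1}B)=\tr(D^{-1}C)$,
\[
\tr J\le-\tr(D^{-1}CMC)=-\|D^{-1/2}CM^{1/2}\|_{HS}^2\le-\tr(DM)<-\frac{k\lambda}{1-\eps\lambda},
\]
where the middle inequality keeps only the diagonal blocks in the Hilbert--Schmidt norm. Thus $J$, and with it $B-A$, has at least $k+1$ negative eigenvalues.

Write $A=UU^\top$ and $B=UYU^\top$ with $Y$ diagonal and positive. Then $B-A$ is congruent to $Y-I$, and $A^{-1}-B^{-1}$ is congruent to $I-Y^{-1}$. So the two operators have the same number of negative eigenvalues.
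\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:index}]
Let $N(q):=\sum_i(1-\|q_i\|_2^2)$ and $H(q):=\sum_i\Ent(q_i)$. Put $a:=k\lambda$ and $a':=a+a^2\lambda+1$. For a constant $K$ to be chosen below, define
\[
\Theta:=\frac a2\log(1+N)+\frac{a'}2\cdot\frac N{1+N}+K\cdot\frac H{1+H}.
\]
Since $0\le N\le n$ and $H\ge0$, the function $\Theta$ obeys the stated bounds, provided that $K$ depends only on $k,\lambda,\beta$.

Fix a face $F$ of dimension $d>k$ and a point $q\in F^\circ$. Let $B$ and $C$ be the covariances of the maximizers for $\cE_{w\mu}(q)$ and $\cE_\mu(q)$. Let $D$ be the covariance of the product measure with marginals $q$. Then $D$ is block diagonal, all three operators have the same diagonal blocks, and $C\preceq\lambda D$ by (A). Also $D\preceq I$ and $\tr D=N$.

The Hessian of $N$ is $-2I$, and by Lemma \ref{lem:exp} the Hessian of $H=\cE_1$ is $-D^{-1}$. As $\Theta$ is a sum of concave functions of $N$ and of $H$, we get
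\begin{equation}\label{eq:hess}
\nabla^2G_w\preceq C^{-1}-B^{-1}-\eps_1I-\eps_2D^{-1},\qquad
\eps_1:=\frac a{1+N}+\frac{a'}{(1+N)^2},\quad\eps_2:=\frac K{(1+H)^2}.
\end{equation}
By the choice of $a'$, we have $(1-\eps_1\lambda)\eps_1N=a+N^{-1}+O(N^{-2})$ as $N\to\infty$. So there is $N_0=N_0(k,\lambda)\ge1$ such that this quantity exceeds $k\lambda$ whenever $N\ge N_0$. For such $N$ we conclude by Lemma \ref{lem:trace} with $M=\eps_1I\preceq\eps_1D^{-1}$.

Suppose now that $N<N_0$. Let $p_i$ be the largest entry of $q_i$, so that $1-p_i\le1-\|q_i\|_2^2$. Apart from one largest entry in each $q_i$, the list $q$ has $d$ positive entries, and their sum is at most $N$. We use $-p\log p\le1-p$ for the largest entries and $-p\log p\le\sqrt p$ for the others. Since $N\le d$, this gives $H\le N+\sqrt{dN}\le2\sqrt{dN_0}$. Hence $\eps_2\ge K/(9N_0d)$. Set
\[
d_0:=8k\lambda^2,\qquad K:=9N_0\max\{4k\lambda,\ d_0e^{2\beta d_0^2}\}.
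\]
There are two cases.
\begin{enumerate}
\item $d\ge d_0$. Let $\eps:=4k\lambda/d$. Then $\eps\le\eps_2$ and $\eps\lambda\le1/2$. For $M=\eps D^{-1}$ we have $(1-\eps\lambda)\tr(DM)\ge2k\lambda$, so Lemma \ref{lem:trace} applies again.

\item $d<d_0$. At most $d$ coordinates vary on $F$. Fix a vertex $z$ of $F$, and move from $z$ to any other vertex $x$ of $F$ by changing these coordinates one at a time. By (B), the $j$th increment of $\log V$ differs by at most $(j-1)\beta$ from the increment caused by making the same change at $z$. So on the vertices of $F$, the function $\log V$ is within $\beta d^2/2$ of a sum of functions of one coordinate.

It follows that $\mu_q$ has density between $e^{-\beta d^2}$ and $e^{\beta d^2}$ with respect to some product probability measure. Variances under the two measures then differ by at most the factor $e^{\beta d^2}$, and so $C\succeq e^{-2\beta d^2}D$. Thus $C^{-1}\preceq\eps_2D^{-1}$. By \eqref{eq:hess}, all $d\ge k+1$ eigenvalues of the Hessian are negative.\qedhere
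\end{enumerate}
\end{proof}

\subsection{Proof of Lemma \ref{lem:push}: Descending to the skeleton}

\begin{proof}
We clear the faces one at a time, in order of decreasing dimension. Suppose that $\gamma(T)\subseteq P^{(d)}$ with $d>k$, and let $F$ be a face of dimension $d$. The set $\gamma^{-1}(F^\circ)$ is then open in $T$. It suffices to redefine $\gamma$ on this set, with values in $\partial F$, while keeping continuity and the inequality $G(t,\gamma(t))<0$. Choose $\eps>0$ with $G(t,\gamma(t))\le-4\eps$ on $T$. Identify the affine span of $F$ with $\R^d$ in such a way that $0\in F^\circ$.

\emph{Step 1: a flow that points outwards.} Let $u(q)$ be minus the sum of the logarithms of the positive entries of $q$. This function is convex and analytic on $F^\circ$, and tends to infinity at $\partial F$. So the compact convex sets $Y=\{u\le R\}$ exhaust $F^\circ$ as $R\to\infty$. Fix $R>u(0)$ so large that the radial projection from $F\setminus Y^\circ$ to $\partial F$ increases $G(t,\cdot)$ by at most $\eps$ for all $t\in T$. By convexity $\nabla u\ne0$ on $\partial Y$. Define
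\[
\widetilde G(t,q):=G(t,q)-\eps e^{m(u(q)-R)},
\]
where $m$ is so large that $\langle\nabla_q\widetilde G,\nabla u\rangle<0$ on $T\times\partial Y$. The added term is analytic and concave, and on $Y$ it lies in $[-\eps,0]$. In particular the Hessian of $\widetilde G$ in $q$ still has at least $k+1$ negative eigenvalues.

Consider the flow $\dot t=0$, $\dot q=-\nabla_q\widetilde G(t,q)$. We cut off the vector field outside a neighborhood of $T\times Y$, so that the flow is defined for all times. Let $\Sigma\subseteq T\times Y$ be the set of points whose forward orbit never reaches $T\times\partial Y$. Every other orbit starting in $T\times Y$ crosses $\partial Y$ transversally, so its exit point depends continuously on its starting point.

Let $r(t,q)$ be the radial projection to $\partial F$ of this exit point if $q\in Y$, and of $q$ itself if $q\in F\setminus Y$. Then $r:(T\times F)\setminus\Sigma\to\partial F$ is continuous, and $r(t,q)=q$ for $q\in\partial F$. Because $\widetilde G$ decreases along orbits,
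\begin{equation}\label{eq:retract}
G(t,r(t,q))\le G(t,q)+2\eps.
\end{equation}

\emph{Step 2: the set $\Sigma$ is thin.} At a zero of the vector field in $T\times Y$ the linearization is block triangular, with diagonal blocks $0$ and $-\nabla_q^2\widetilde G$. So it has at least $k+1$ positive eigenvalues, and (D2) provides a neighborhood and a $C^1$ manifold of dimension at most $(k+d)-(k+1)=d-1$. Finitely many of these neighborhoods cover the zeros in $T\times Y$.

By (D1), an orbit starting in $\Sigma$ converges to a zero. From some integer time on it therefore stays in one of the neighborhoods, and so lies in the corresponding manifold. Pulling back by the flow, we see that $\Sigma$ is contained in countably many $C^1$ manifolds of dimension at most $d-1$.

\emph{Step 3: avoiding $\Sigma$.} Approximate $\gamma$ uniformly on the compact set $\gamma^{-1}(F)$ by a polynomial map $p:\R^k\to\R^d$. By Step 2, the set $\{q-p(t):(t,q)\in\Sigma\}$ has measure zero in $\R^d$. After adding an arbitrarily small constant to $p$, we may thus assume that the graph of $p$ misses $\Sigma$.

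Let $\zeta:F\to[0,1]$ be continuous, compactly supported in $F^\circ$, and equal to $1$ on a neighborhood of $Y$. On $\gamma^{-1}(F)$ put $\gamma_1:=\gamma+\zeta(\gamma)(p-\gamma)$. If $p$ is close enough to $\gamma$, then $\gamma_1$ takes values in $F$, we have $G(t,\gamma_1(t))\le-3\eps$, and $\gamma_1(t)\in Y$ only when $\zeta(\gamma(t))=1$. In the last case $\gamma_1(t)=p(t)$, so the graph of $\gamma_1$ misses $\Sigma$.

Replace $\gamma(t)$ by $r(t,\gamma_1(t))$ on $\gamma^{-1}(F)$. Nothing changes on $\gamma^{-1}(\partial F)$, so the new map is continuous. By \eqref{eq:retract}, $G\le-\eps$ along it.
\end{proof}

\subsection{A generalization of Theorem \ref{thm:main}: Waists}

So far $G$ has not depended on $t$. We now let $w$ follow the fiber over $t$.

\begin{proof}[Proof of Theorem \ref{thm:waist}]
By passing to a face of $P$ we may assume that $\mu$ is positive. For $x\in\Omega$, let $K_x$ be the image under $f$ of the union of the faces of dimension at most $k$ that contain $x$. The set in the theorem is $W_t:=\{x:t\in K_x\}$. Suppose that $\mu(W_t)<\kappa$ for all $t$. As $\Omega$ is finite, there is $\delta>0$ with $\mu(W_t)+\delta<\kappa$ for all $t$.

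The sets $K_x$ are compact and finite in number. So they have open neighborhoods $U_x$ such that, whenever some of the $U_x$ share a point, the corresponding $K_x$ also share a point. Choose smooth functions $\zeta_x:\R^k\to[0,1]$ that are supported in $U_x$ and equal to $1$ on $K_x$. Let $w_t(x):=\zeta_x(t)+\delta$. Then $\bE_\mu w_t<\kappa$ for all $t$.

Let $T$ be a cube containing the image of $f$, let $G(t,q):=G_{w_t}(q)$, and let $\gamma$ be the constant map whose value is the mean of $\mu$. By Lemmas \ref{lem:exp} and \ref{lem:index} and by \eqref{eq:neg}, the hypotheses of Lemma \ref{lem:push} hold. So there is a continuous $\gamma':T\to P^{(k)}$ with $G_{w_t}(\gamma'(t))<0$ for all $t\in T$.

By Brouwer's theorem, $f(\gamma'(t))=t$ for some $t\in T$. Every vertex of the smallest face containing $\gamma'(t)$ then belongs to $W_t$, so $w_t>1$ at all these vertices. This contradicts \eqref{eq:pos}.
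\end{proof}

\section{Lower bounds for Spin Systems of Bounded Degree}\label{sec:spin}

Following Chen, Liu and Vigoda \cite{CLV}, we pin most coordinates at random, so that the others split into small independent pieces. A stopped martingale then takes the place of Harper's theorem.

\begin{proof}[Proof of Theorem \ref{thm:spin}]
Let $S_1,S_2$ be axis-disjoint sets of positive measure and let $f:=\mathbf 1_{S_1}$. Since $\Var_\mu f\ge\frac12\min\{\mu(S_1),\mu(S_2)\}$, it suffices to show that $\Var_\mu f\le C\sqrt n\,\mu(S_3)$. We begin with an observation.
\begin{quote}
$(*)$ If $f$ is not constant on the support of a pinning with $m$ free coordinates, then this pinning gives $S_3$ probability at least $b^m$.
\end{quote}
Indeed, by connectivity the support contains a point outside $S_1$ that is adjacent to $S_1$. This point lies in $S_3$, and by the chain rule it has probability at least $b^m$.

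Put $\theta:=b^2/(2e\Delta)$ and $m_0:=\lfloor\theta n\rfloor$. If $m_0<2\lambda$, then $n$ is bounded and $(*)$ finishes the proof. So assume that $m_0\ge2\lambda$.

\emph{Step 1: pinning preserves variance.} Under a pinning with $m$ free coordinates, let $g_i:=\bE[f\mid x_i]$. Then
\[
\sum_i\Var g_i=\Cov\Big(f,\sum_ig_i\Big)\le\Big(\lambda\Var f\cdot\sum_i\Var g_i\Big)^{1/2},
\]
so $\sum_i\Var g_i\le\lambda\Var f$. Revealing a uniformly random free coordinate therefore keeps, in expectation, at least a $1-\lambda/m$ fraction of the variance. For a uniformly random $U\subseteq[n]$ of size $m_0$ we obtain
\begin{equation}\label{eq:keep}
\bE\Var(f\mid x_{[n]\setminus U})\ge\prod_{m=m_0+1}^n\Big(1-\frac\lambda m\Big)\Var_\mu f\ge(\theta/2)^{2\lambda}\Var_\mu f.
\end{equation}

\emph{Step 2: a product of small pieces.} Fix $U$ and a pinning $\nu$ of the other coordinates. Let $U_1,\dots,U_r$ be the components of the graph induced on $U$, and put $Q(U):=\sum_jb^{-2|U_j|}$. The vectors $x_{U_j}$ are independent under $\nu$. Let $f_j$ and $w_j$ be the conditional expectations of $f$ and $\mathbf 1_{S_3}$ given the first $j$ of them.

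Fix all of these vectors except $x_{U_j}$. By $(*)$, the oscillation of $f$ in $x_{U_j}$ is at most $b^{-|U_j|}$ times the conditional probability of $S_3$. Averaging over $x_{U_{j+1}},\dots,x_{U_r}$ gives
\[
|f_j-f_{j-1}|\le b^{-|U_j|}w_{j-1}.
\]
For $s>0$ let $\tau$ be the first $j\ge0$ with $w_j>s$, or $r$ if there is none. Martingale increments are orthogonal, and $\bE[w_{j-1}^2\mathbf 1_{\tau\ge j}]\le s\,\nu(S_3)$. Hence $\Var_\nu f_\tau\le s\,Q(U)\nu(S_3)$. The conditional variance of $f$ at time $\tau$ is at most $1/4$, and it vanishes unless $w_\tau>s$. The latter event has probability at most $\nu(S_3)/s$. Taking $s=1/(2\sqrt{Q(U)})$, we get
\begin{equation}\label{eq:pieces}
\Var_\nu f\le\Big(sQ(U)+\frac1{4s}\Big)\nu(S_3)=\sqrt{Q(U)}\,\nu(S_3).
\end{equation}

\emph{Step 3: averaging.} The graph has at most $n(e\Delta)^{l}$ connected sets of $l$ vertices, and each of them lies in $U$ with probability at most $\theta^l$. So $\bE Q(U)\le n\sum_{l\ge1}2^{-l}=n$. For each fixed $U$, the average of $\nu(S_3)$ over the pinned values is $\mu(S_3)$. Now \eqref{eq:keep}, \eqref{eq:pieces} and Jensen's inequality give $\Var_\mu f\le(2/\theta)^{2\lambda}\sqrt n\,\mu(S_3)$.
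\end{proof}

\section{Closing remarks and future directions}

We have found the optimal exponent for the $\ell_0$ isoperimetric coefficient in the class $\cM_n(\lambda,\beta)$. The gain concerns bottlenecks: we do not obtain a better spectral gap, since Cheeger's inequality squares the conductance. Two questions remain.
\begin{enumerate}
\item Does Theorem \ref{thm:main} hold if spectral independence is assumed only under pinnings, together with a suitable local connectivity condition? Our deformation may visit any point of $P$, which is why we need all external fields. We also need a positive density, so the theorem does not cover uniform measures on general convex bodies. A version for pinnings could apply to them.
\item Is the exponent $k\lambda/2$ in Theorem \ref{thm:waist} optimal when $\lambda>1$? The measures of Section \ref{sec:ub} have one light level set, whereas a small waist requires every fiber to be light.
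\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:example}}

\begin{proof}
Let $\pi$ be any product measure on $\{0,1\}^n$ and let $\nu:=\pi^V$. Expectations without a subscript refer to $\pi$. Put $d_i:=\Var_\pi x_i$ and $\sigma^2:=\sum_id_i$, which we may assume is positive. Let $Z_i:=Z-x_i$, $Z_{ij}:=Z-x_i-x_j$ and $\partial v(s):=v(s+1)-v(s)$, and define
\[
a_i:=\frac{\bE\,\partial v(Z_i)}{\bE v(Z)},\qquad b_{ij}:=\frac{\bE\,\partial^2v(Z_{ij})}{\bE v(Z)}.
\]
Summing over $x_i$ and $x_j$ shows that $\bE_\nu x_i=\bE x_i+d_ia_i$ and that $\Cov_\nu(x_i,x_j)=d_id_j(b_{ij}-a_ia_j)$ for $i\ne j$. Since $|v'|=O(v/R)$ and $|v''|=O(v/R^2)$, we have $a_i=O(1/R)$ and $b_{ij}=O(1/R^2)$. In particular $\Var_\nu x_i=(1+O(1/R))d_i$.

Suppose that the lemma fails along a sequence of triples $(R,n,\pi)$ with $R\to\infty$. After passing to a subsequence, either $\sigma/R\to0$ or $R/\sigma$ is bounded. We claim that, uniformly in $i\ne j$,
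\begin{equation}\label{eq:claim}
\sigma^2(b_{ij}-a_ia_j)=\alpha+o(1),
\end{equation}
where $\alpha\in[-1,\eta]$ does not depend on $i,j$, and $\alpha/\sigma^2\to0$. Given this, the inequality $(\sum_i|h_i|d_i)^2\le\sigma^2\sum_ih_i^2d_i$ shows that for all $h\in\R^n$,
\[
\sum_{i\ne j}h_ih_j\Cov_\nu(x_i,x_j)\le\frac\alpha{\sigma^2}\Big(\sum_ih_id_i\Big)^2+o(1)\sum_ih_i^2d_i\le(\eta+o(1))\sum_ih_i^2\Var_\nu x_i.
\]
Every function of one bit is affine, so $\nu$ is $(1+\eta+o(1))$-spectrally independent. This is a contradiction.

If $\sigma/R\to0$, then \eqref{eq:claim} holds with $\alpha=0$. So let $R/\sigma$ be bounded, in which case $\sigma\to\infty$. Let $\varphi$ be the standard normal density, and put
\[
y:=\frac{\bE Z}\sigma,\qquad u(s):=\sigma^{-\eta}v(\sigma s)=\Big(\frac{R^2}{\sigma^2}+s^2\Big)^{\eta/2},\qquad U:=u*\varphi.
\]
We show that for $r\in\{0,1,2\}$, and for $Z'$ equal to any of $Z,Z_i,Z_{ij}$,
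\begin{equation}\label{eq:clt}
\sigma^{r-\eta}\,\bE\,\partial^rv(Z')=U^{(r)}(y)+o\big((1+|y|)^\eta\big).
\end{equation}
Both sides are linear in $u$. Write $u=u_0+u_1$, where $u_0$ is $u$ times a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. We treat the two parts separately.

The function $u_1$ and its first three derivatives are $O((1+|s|)^\eta)$, uniformly along the sequence. So its rescaled $r$th difference may be replaced by its $r$th derivative. Moreover the functions $s\mapsto u_1^{(r)}(y+s)/(1+|y|)^\eta$ and their first derivatives are $O((1+|s|)^\eta)$. The variables $Z'/\sigma-y$ converge in distribution to a standard normal and have bounded moments of every order. This proves \eqref{eq:clt} for $u_1$.

For $u_0$, let $p$ be the mass function of $Z'$ and let $\partial^*p(s):=p(s-1)-p(s)$. The characteristic function of $Z'$ at $\xi$ has modulus at most $\exp(-2\Var(Z')\sin^2(\xi/2))$. Fourier inversion and dominated convergence then give the local limit theorem
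\[
\sigma^{r+1}(\partial^*)^rp(s)=(-1)^r\varphi^{(r)}(s/\sigma-y)+o(1),\qquad\text{uniformly in }s\in\mathbb Z.
\]
By summation by parts, the contribution of $u_0$ to the left side of \eqref{eq:clt} is $\sigma^r\sum_su_0(s/\sigma)(\partial^*)^rp(s)$. The functions $u_0$ are uniformly bounded, equicontinuous and supported in $[-2,2]$. So this Riemann sum equals $(u_0*\varphi)^{(r)}(y)+o(1)$, which completes the proof of \eqref{eq:clt}.

Now $U(y)=\Omega((1+|y|)^\eta)$ and $U^{(r)}(y)=O((1+|y|)^\eta)$. Hence \eqref{eq:clt} gives \eqref{eq:claim} with
\[
\alpha=(\log U)''(y)=\Var X-1,
\]
where $X$ has density proportional to $u(s)\varphi(s-y)$. It remains to show that $\Var X\le1+\eta$. By symmetry we may take $y\ge0$. Integration by parts gives
\[
\bE X-y=\bE(\log u)'(X)\ge0,\qquad\bE[X(X-y)]=1+\bE[X(\log u)'(X)]\le1+\eta.
\]
The first inequality holds because $(\log u)'$ is odd and positive on $(0,\infty)$, and the density of $X$ at $s>0$ is at least its density at $-s$. The second holds because $s(\log u)'(s)\le\eta$. Therefore $\Var X=\bE[X(X-y)]-\bE X\,(\bE X-y)\le1+\eta$.
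\end{proof}

\subsection{Proof of Corollary \ref{cor:cond}}

\begin{proof}
We use the one-step coupling of \cite{LV}. Let $0<\mu(S)\le1/2$. Let $S_1\subseteq S$ and $S_2\subseteq\Omega\setminus S$ consist of the points that cross to the other side in one step with probability less than $1/(2n)$. Two points that differ only in coordinate $i$ have the same law after that coordinate is resampled, so $S_1$ and $S_2$ are axis-disjoint.

If one of them has measure less than $\mu(S)/2$, then $\mu(S_3)\ge\mu(S)/2$. Otherwise $\mu(S_3)\ge\psi_\mu\,\mu(S)/2$. By reversibility, the stationary flow out of $S$ is at least $\mu(S_3)/(4n)$. So the conductance is at least $\min\{1,\psi_\mu\}/(8n)$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AL} V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. STOC 2020.
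\bibitem{AASV} Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC 2022.
\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.
\bibitem{AF} A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. \emph{Ann. of Math.} 69, 1959.
\bibitem{CCZ} Z. Chen, Z. Chen and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.
\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.
\bibitem{CEK} D. Christofides, D. Ellis and P. Keevash. An approximate isoperimetric inequality for $r$-sets. arXiv:1203.3699, 2012.
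\bibitem{F23} M. Fernandez V. On the $\ell_0$ isoperimetric coefficient of measurable sets. arXiv:2312.00015, 2023.
\bibitem{F26} M. Fernandez V. Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854, 2026.
\bibitem{Gro03} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{Gro10} M. Gromov. Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem{Gur} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, 2008.
\bibitem{Harper} L. H. Harper. On an isoperimetric problem for Hamming graphs. \emph{Discrete Appl. Math.} 95, 1999.
\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
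\bibitem{KV} Y. Kook and S. S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.
\bibitem{LV} A. Laddha and S. Vempala. Convergence of Gibbs sampling: Coordinate Hit-and-Run mixes fast. arXiv:2009.11338, 2020.
\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT 2016.
\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.
\bibitem{NRS} H. Narayanan, A. Rajaraman and P. Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. arXiv:2211.04439, 2022.
\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{Tal} M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 1993.
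\bibitem{WJ} M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.} 1, 2008.
\bibitem{Zeg} B. Zegarlinski. Isoperimetry for Gibbs measures. \emph{Ann. Probab.} 29, 2001.
\end{thebibliography}

\end{document}
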